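# Can a Transformer's Grammar-Conditional Law Be Sampled Exactly in Near-Linear Time? Mean-Field Drafts, Supermartingale Envelopes and Constant Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

General-purpose exact samplers for a language model conditioned on a grammar need exponentially many next-token rows, even when the grammar only bans one token. Polynomial-time alternatives replace the model by a surrogate or assume an accurate estimate of future validity. We show that a transformer needs neither. Fix a softmax transformer with analytic position-wise maps, of any depth and with any weights, and let the output be at most a constant multiple of the prompt in length. For every constraint given by a mixing automaton of bounded width, we sample the conditional law exactly in expected time $N(\log N)^{O(1)}$, where $N$ is the total length. The sampler drafts a complete string and verifies it in one target forward, and the expected number of verifications is constant. For every fixed regular grammar the time is polynomial, with an exponent that does not depend on the model. Future validity can be approximated to any fixed relative error at the same cost. No assumption is made on the probability of the event, the masking gap or the strength of attention. The constants depend on the model and can be very large.

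## 1 Introduction

A constrained decoder should return a draw from the model conditioned on validity. Masking illegal tokens does not do this, because it ignores how likely each candidate is to be completed (Park et al., 2024). The missing factor is the future validity $\Phi$, a sum over exponentially many continuations.

Anonymous (2027) measures a speculative verifier that is given $\Phi$ and finds that it matches the conditional law $\mu^\star$ on finite JSON tries. That work obtains $\Phi$ from one target row per trie prefix. It notes that dynamic programming over grammar states is unavailable, since a transformer does not factorize over them. This leaves its question of resources open beyond enumerable events: can the conditional law of the transformer itself be sampled in polynomial time?

**What is new.** To our knowledge, no earlier sampler is both exact and polynomial-time for transformers with arbitrary weights on exponentially rare regular events. We give one, using two properties of softmax attention. After a long prompt, one token moves the cache by $O(1/N)$. Its effect also depends smoothly on its position and rotary phase. These properties do not make the model approximately Markov, because the small movements add up to a change of order $N$ in log-probability. They do confine every strong interaction to a bounded number of token-pair frequencies. We sample those frequencies first and the string second.

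**Contributions.**

1. *Exact sampling in near-linear time.* Theorem 3 samples $\mu^\star$ in expected time $\tilde O(N)$, with $O(1)$ expected verification forwards.
2. *Every regular grammar, and future validity.* Corollary 4 gives time $\tilde O(N^k)$, where $k$ depends only on the automaton, and a randomized approximation scheme for $\Phi$.
3. *A separation from row access.* By Proposition 5, a sampler that reads only rows and is accurate for every language model needs $2^{\Omega(T)}$ rows for $T$ output tokens, on instances that Theorem 3 covers.

## 2 Related Work

**Samplers of the constrained conditional.** ASAp (Park et al., 2024) and sequential Monte Carlo (Loula et al., 2025) converge to $\mu^\star$ without a polynomial rate in general. CARS (Parys et al., 2026) and Spec-4 (Anonymous, 2027) are exact and fall under Proposition 5. Approximate counts or accurate value estimates permit polynomial-time sampling (Sinclair & Jerrum, 1989; Zhu & Lu, 2026), but these results take the estimates as given.

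**Tractable models and hard models.** Markov models can be conditioned exactly on regular constraints (Papadopoulos et al., 2015). Hidden Markov surrogates carry this computation over to transformers (Zhang et al., 2023; Dang et al., 2026). Sun & Meel (2026) prove guarantees relative to the surrogate and leave its distance from the language model unbounded. Pachet & Roy (2026) prove hardness when an arbitrary succinct autoregressive model is part of the input. Here the model is fixed, and the prompt and constraint vary.

**Mean-field structure.** Measures whose log-density has a low-complexity gradient are approximately mixtures of product measures (Chatterjee & Dembo, 2016; Eldan & Gross, 2018). The closest algorithm is that of Koehler et al. (2022) for approximately low-rank Ising models. From it we take the plan of isolating a few strong directions with a Gaussian auxiliary variable and then tilting. Their sampler is approximate, treats quadratic energies on the cube, and has an exponent that grows with the rank. Ours is exact, treats a deep causal network on a constrained set, and keeps the rank out of the exponent of $N$.

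**Tools.** The small influence of one token on soft attention was observed by Hahn (2020). Polynomial features are an established route to fast attention (Alman & Song, 2023). Controlling a state-dependent proposal by a supermartingale is familiar from rare-event simulation (Dupuis & Wang, 2007). We also use the contraction argument of Birkhoff (1957), the martingale approximation of Gordin (1969), the mixture supermartingale of Robbins (1970) and quantifier elimination (Collins, 1975).

## 3 What Can Be Sampled, and at What Cost

**Setup.** A prompt of $P$ tokens from a finite vocabulary $V$ is followed by an output $x=x_1\cdots x_T$. Put $N=P+T$ and $p(x)=\prod_t p(x_t\mid \text{prompt},x_{<t})$. For a nonempty event $\mathcal L$,

$$Z=\sum_{x\in\mathcal L}p(x),\qquad \mu^\star(x)=p(x)\mathbf 1[x\in\mathcal L]/Z .$$

The future validity $\Phi$ of a prefix is the value of $Z$ for its completions, with the prefix appended to the prompt. Time counts bit operations, and $\tilde O$ hides a power of $\log N$. A *verification forward* evaluates $p(x)$ for one complete string, to the precision that one accept/reject decision needs.

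**Definition 1 (Fixed transformer).** The target has finitely many layers of causal softmax attention, with heads of dimension $d$. Queries and keys at position $s$ are rotated by $U^s$ for a fixed orthogonal $U$, possibly the identity. All position-wise maps are real-analytic. These maps, the embeddings and $U$ are computable to $b$ bits in time $\mathrm{poly}(b)$ on bounded sets.

This includes residual blocks with rational weights, SiLU or GELU, gating, rotary embeddings, and RMSNorm or LayerNorm with a positive stabilizer.

**Definition 2 (Mixing trellis).** A *trellis* of width $w$ has layers $0,\dots,T$ of at most $w$ vertices, with one vertex in layer $0$. Edges join consecutive layers and carry tokens, and the edges leaving a vertex carry distinct tokens. Every vertex lies on a complete path, and $\mathcal L$ is the set of strings spelled by complete paths. The trellis is *$\tau$-mixing* if, for all $t\le T-\tau$, every vertex of layer $t$ reaches every vertex of layer $t+\tau$.

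Position-wise token restrictions, including infilling, have width one. A concatenation of any number of fields, each of a fixed and bounded length, has bounded $w$ and $\tau$.

### 3.1 Exact sampling

**Theorem 3 (Near-linear exact sampling).** *Fix a transformer and constants $\kappa,w,\tau$. There is an algorithm that takes a prompt and a $\tau$-mixing trellis of width $w$ with $T\le\kappa P$, and returns a string with law exactly $\mu^\star$. Its expected time is $\tilde O(N)$, and its expected number of verification forwards is $O(1)$.*

The time includes all preprocessing and all evaluations of the network. Up to logarithmic factors, it is the time needed to read the input.

**Corollary 4 (Regular grammars and future validity).** *Fix a transformer, $\kappa$ and a deterministic finite automaton. Let $k\ge1$ bound the number of strongly connected components containing a cycle that one run can visit. Suppose $T\le\kappa P$.*

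*(a) The conditional law on accepted strings of length $T$ can be sampled exactly in expected time $\tilde O(N^k)$. For length at most $T$, the time is $\tilde O(N^{k+1})$. Both samplers use $O(1)$ expected verification forwards.*

*(b) Here and in Theorem 3, $Z$ and any value of $\Phi$ can be estimated within a factor $1\pm\varepsilon$ with probability $1-\delta$. The time bound is multiplied by $\varepsilon^{-2}\log(2/\delta)$.*

The token sequences that spell a regular set of character strings form a regular language. For a JSON schema with fixed keys and bounded nesting, the event may therefore contain every tokenization and every whitespace variant.

### 3.2 Why rows and masks do not suffice

**Proposition 5 (Separation).** *Let $|V|\ge3$, $P=T$ and $\mathcal L=\{+,-\}^T$ for two tokens $+,-$.*

*(a) Suppose a sampler accesses the target only through next-token rows and has TV error at most $1/3$ for every language model. Then it reads $2^{\Omega(T)}$ rows in expectation on every fixed transformer.*

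*(b) For some one-layer transformer, the masked law is at TV distance $1-e^{-\Omega(T)}$ from $\mu^\star$.*

The proofs of Corollary 4 and Proposition 5 are in Sections A.6 and A.7.

## 4 A Mean-Field Draft and Its Verifier

We add the last token to each trellis vertex. This multiplies the width by at most $|V|$ and increases $\tau$ by one. An edge $e_t=(z_{t-1},z_t)$ then determines both $x_{t-1}$ and $x_t$, where $x_0$ ends the prompt. All edges belong to one set $\mathcal E$ of bounded size. We identify a path with its indicator $x\in\{0,1\}^{T\times\mathcal E}$. Bounded $N$ is handled by enumeration, so $N$ is large throughout.

The order in which constants are chosen matters. Constants written $C$ depend only on the transformer, $\kappa$ and $w$. Constants written $C'$ may also depend on $\tau$ and on the field bound $\Lambda$ of Section 4.3. Neither kind depends on the resolution $\eta$, which is chosen last. The notation $O(\cdot)$ and $\asymp$ may depend on all of these.

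### 4.1 The cache as a slow variable

Put $\phi(k)=(k^\alpha/\sqrt{\alpha!})_{\alpha\in\mathbb N^d}$, so that $\langle\phi(q),\phi(k)\rangle=e^{\langle q,k\rangle}$. A head's cache enters attention only through $N^{-1}\sum\phi(k)\otimes(1,v)$, summed over its rotated keys and values. Collect these sums for all heads into a vector $S$ in a Hilbert space. For a coordinate $j$ with multi-index $\alpha$, put $\sigma_j=2^{-|\alpha|}$, and define $\|S\|_*=\sup_j|S_j|/\sigma_j$. Note that $\sum_j\sigma_j^2<\infty$.

Let $S_1$ be the cache of the first $P-1$ prompt tokens. Feeding $x_{t-1}$ against a cache $S$ produces the log-probability $\ell_t(e_t,S)$ of $x_t$ and a cache increment $f_t(e_t,S)/N$. Extend this to edge weights $u=(u_t(e))$ by

$$S_{t+1}=S_t+\frac1N\sum_e u_t(e)f_t(e,S_t),\qquad F(u)=\sum_{t,e}u_t(e)\ell_t(e,S_t).$$

Then $F(x)=\log p(x)$. Call $u$ *stochastic* if each $u_t$ is a probability vector. Define the adjoint backward from $\lambda_{T+1}=0$:

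$$H_t(e,S)=\ell_t(e,S)+\langle\lambda_{t+1},f_t(e,S)\rangle,\qquad A_t(e)=\nabla_SH_t(e,S_t),$$

$$\lambda_t=\lambda_{t+1}+\frac1N\sum_eu_t(e)A_t(e).$$

The chain rule gives $\nabla F(u)_t(e)=H_t(e,S_t)$. Write $\Gamma_t(e)=(A_t(e),f_t(e,S_t))$.

Split the steps into $n\le3/\eta$ consecutive *blocks* $B_i$ of length at most $n_0=\lfloor\eta N\rfloor$. Split each block into boundedly many *cells*, so that the rotations $U^{P+t-1}$ within a cell differ by at most $\eta$. Let $\Pi$ average over each cell, separately for each $e$. It is an orthogonal projection whose rank $r$ is bounded independently of $N$.

**Lemma 6 (Slow cache).** *On a fixed complex sup-norm neighbourhood of the stochastic weights, $F$ is holomorphic and*

$$|F|\le CN,\qquad \|\nabla F\|_\infty\le C,\qquad \|\Gamma_t(e)\|_*\le C,$$

$$\|(\mathrm{Id}-\Pi)\nabla F\|_\infty\le C\eta,\qquad \|((\mathrm{Id}-\Pi)\Gamma)_t(e)\|_*\le C\eta .$$

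*All stochastic trajectories lie in one bounded convex set, on which $f_t$ and $H_t$ have first and second $S$-derivatives at most $C$. For stochastic $u$, the quantities $F$, $\nabla F$ and $\Gamma$ are computable to $b$ bits in time $N\,\mathrm{poly}(b,\log N)$.*

### 4.2 What linearization misses

Fix stochastic weights $\bar u$ and take $\Gamma$ at $\bar u$. For a path $x$, put $\Delta=x-\bar u$ and $(a_t,b_t)=\sum_e\Delta_t(e)\Gamma_t(e)$. Write $s\prec t$ if $s<t$ and both lie in the same block. Define

$$X_t=\sum_{s\prec t}(a_s,b_s),\qquad X'_i=\sum_{t\in B_i}\sum_e\Delta_t(e)\,((\mathrm{Id}-\Pi)\Gamma)_t(e),$$

$$Q=\frac1{N^2}\sum_t\|X_t\|^2+\frac nN\sum_i\|X'_i\|^2,\qquad I=\frac1N\sum_{s\prec t}\langle a_t,b_s\rangle .$$

**Proposition 7 (Pathwise remainder).** *There is $K\ge1$, depending only on the transformer, $\kappa$ and $w$, such that for every $\bar u$ and every path,*

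$$\big|F(x)-F(\bar u)-\langle\nabla F(\bar u),\Delta\rangle-I\big|\le K\big(1+\|\Pi\Delta\|_2^2+Q\big).$$

Each term of the remainder is handled differently. An auxiliary variable cancels $\|\Pi\Delta\|_2^2$. The term $Q$ is typically of size $\eta$. The signed term $I$ is treated as a martingale, which preserves its cancellations.

### 4.3 A draft that dominates the target on every string

A *profile* is a vector $y$ in the range of $\Pi$. We identify it with its $r$ values, while $\|\cdot\|_2$ remains the norm of $\mathbb R^{T\times\mathcal E}$. Set

$$F_y(u)=F(u)-K\|\Pi u-y\|_2^2,\qquad Z_y=\sum_{x\in\mathcal L}e^{F_y(x)} .$$

For a field $h\in\mathbb R^{T\times\mathcal E}$, define

$$\Psi(h)=\log\sum_{x\in\mathcal L}e^{\langle h,x\rangle},\qquad \nu_h(x)=e^{\langle h,x\rangle-\Psi(h)} .$$

The law $\nu_h$ is a Markov chain on the trellis, with edge marginals $m(h)=\nabla\Psi(h)$. Put $\Lambda=\sup\|\nabla F\|_\infty+2K+2$, with the supremum over stochastic weights.

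**Lemma 8 (Bounded fields).** *For $\|h\|_\infty\le\Lambda$, the chain $\nu_h$ forgets its state at a uniform exponential rate. On a fixed complex neighbourhood of these fields, $\Psi/N$ and $m$ are holomorphic and bounded by $C'$ in sup norm.*

Call $h$ *$y$-stationary* if $\|h\|_\infty\le\Lambda$ and $\|h-\nabla F_y(m(h))\|_\infty\le5K/N$. Its mean-field value is

$$G(y,h)=\Psi(h)+F_y(m(h))-\langle h,m(h)\rangle .$$

**Proposition 9 (Envelope).** *For sufficiently small $\eta$, every $y$-stationary $h$ satisfies $\log Z_y=G(y,h)+O(1)$. From such an $h$, one can construct and sample in time $\tilde O(N)$ an autoregressive law $q_y$ on $\mathcal L$, with rational transition probabilities, such that*

$$e^{F_y(x)}\le O(1)\,Z_y\,q_y(x)\qquad\text{for every }x\in\mathcal L .$$

### 4.4 Choosing the profile

Let $\mathcal Y=\{0,1/N,\dots,1\}^r$. Enumerating $\mathcal Y$ would put $r$ in the exponent. Analyticity lets us avoid this even when $Z_y$ has several modes.

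**Proposition 10 (Profile sampler).** *For sufficiently small $\eta$, preprocessing in time $\tilde O(N)$ yields weights $W(y)\asymp Z_y$, a law $\pi$ on $\mathcal Y$ and a number $\hat W$ such that*

$$W(y)\le\hat W\pi(y),\qquad \hat W\le(\log N)^{O(1)}\sum_{y\in\mathcal Y}W(y).$$

*Drawing from $\pi$, evaluating $\pi(y)$ and $W(y)$, and finding a $y$-stationary field each take expected time $\tilde O(N)$.*

The proofs of Lemma 6 through Proposition 10 are in Sections A.1–A.5.

### 4.5 The sampler

Put $\mathcal N(x)=\sum_{y\in\mathcal Y}e^{-K\|\Pi x-y\|_2^2}$. This is a product of $r$ sums with $N+1$ terms each. A coordinate whose cell has $s$ steps contributes a factor $\asymp N/\sqrt s$, uniformly in $x$. Hence $\mathcal N(x)\asymp\mathcal N_0$ for a computable rational $\mathcal N_0$ that does not depend on $x$.

**Algorithm 1.** Repeat the following trial until it returns a string.

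1. Draw $y\sim\pi$. Continue with probability $W(y)/(\hat W\pi(y))$, and otherwise end the trial.
2. Find a $y$-stationary field and draft $x\sim q_y$.
3. Run a verification forward, and return $x$ with probability
$$c\,\frac{\mathcal N_0}{\mathcal N(x)}\,\frac{p(x)\,e^{-K\|\Pi x-y\|_2^2}}{W(y)\,q_y(x)} .$$

*Proof of Theorem 3.* By Propositions 9 and 10, a small constant $c>0$ makes the last expression at most one for all $x$ and $y$. Summing over $y$, a trial returns $x$ with probability

$$p(x)/\hat Z,\qquad \hat Z:=\hat W/(c\,\mathcal N_0). \tag{1}$$

The output therefore has law $\mu^\star$. Moreover,

$$\sum_yW(y)\asymp\sum_yZ_y=\sum_{x\in\mathcal L}p(x)\mathcal N(x)\asymp\mathcal N_0Z .$$

A trial passes the first step with probability $\sum_yW(y)/\hat W\ge(\log N)^{-O(1)}$. Given that it does, it succeeds with probability $\Omega(1)$.

The last coin is decided exactly by comparing the bits of a uniform variable with successive approximations. More than $b$ bits are needed with probability $O(2^{-b})$. By Lemma 6, $b$ bits cost $N\,\mathrm{poly}(b,\log N)$. The expected total time is $\tilde O(N)$. □

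## 5 Discussion and Scope

For a fixed transformer and a long prompt, an exponentially rare regular event need not be exponentially expensive. The weights allow a draft that is within a constant factor of the conditional law on every string.

The result is asymptotic, and we report no experiments. The constants and the power of $\log N$ grow very quickly with the weights, the head dimension, $\kappa$, $w$ and $\tau$. We do not claim a speed-up at present model sizes. The target is the real-arithmetic network. A deterministic floating-point path can replace it in the last step if its sequence log-probabilities are within a known constant of the real ones.

The hypothesis $T\le\kappa P$ makes the cache slow, and mixing gives concentration under every bounded field. Outputs much longer than the prompt and grammars with unbounded nesting are not covered.

## A Proofs

In holomorphic extensions, inner products and squared Euclidean norms are extended bilinearly.

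### A.1 Proof of Lemma 6

**Step 1: an invariant set.** An attention output is a convex combination of values. Layer by layer, choose for each head origin-centred balls that contain its queries, keys and values whenever the earlier heads output points of their value balls.

Let $\mathcal S$ consist of the caches in which each head has the form $\int\phi(k)\otimes(1,v)\,d\gamma$, for a positive measure $\gamma$ on its balls with mass in $[\frac1{2(1+\kappa)},1]$. This set is bounded and convex. Every stochastic trajectory stays in it, because its mass at step $t$ is $(P+t-2)/N$.

**Step 2: one step is holomorphic.** A head with rotated query $q$, and own key $k$ and value $v$, computes

$$\langle\phi(q),S^{\rm head}\rangle+e^{\langle q,k\rangle}(1,v)/N$$

and divides by the first component. On $\mathcal S$ that component is bounded below by a positive constant. All real intermediate values lie in fixed compact sets, near which the position-wise maps extend holomorphically.

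By induction over layers, $\ell_t$ and $f_t$ are therefore bounded holomorphic functions of the rotation and of $S$, on a fixed neighbourhood of $\mathrm O(d)\times\mathcal S$. They depend on $t$ only through the rotation.

Since $2^{|\alpha|}|k^\alpha|/\sqrt{\alpha!}$ is uniformly bounded for bounded $k$, we have $\|f_t\|_*\le C$. The cache enters only through the pairings above. Thus each head's component of $\nabla_SH_t$ is $\phi(q)$ tensored with a vector of norm at most $C(1+\|\lambda_{t+1}\|)$. Cauchy's estimate then gives the derivative bounds. For bounded $\lambda$, it also gives Lipschitz bounds for $f_t$ and $\nabla_SH_t$ in $\|\cdot\|_*$.

**Step 3: trajectories.** By the discrete Grönwall inequality, a complex perturbation of $u$ of small sup norm $\rho$ moves every $S_t$ by at most $C\rho$. Also,

$$\|\lambda_t\|\le(1+C/N)\|\lambda_{t+1}\|+C/N,$$

so $\|\lambda_t\|\le C$. This proves holomorphy and the first three bounds.

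Both $S_t$ and $\lambda_t$ change by at most $C/N$ per step. Within a cell, they and the rotation vary by at most $C\eta$. Hence so do $H_t(e,S_t)$ and $\Gamma_t(e)$, which gives the two bounds on $\mathrm{Id}-\Pi$.

**Step 4: computation.** Truncating $\phi$ at degree $O(b+\log N)$ leaves $O((b+\log N)^d)$ coordinates. Process the prompt layer by layer, using running sums of features. Each layer amplifies errors by a constant factor. On the output steps, Grönwall's inequality bounds the accumulated error by $\mathrm{poly}(N)$ times the local error. Thus $O(b+\log N)$ working bits suffice. □

### A.2 Proof of Proposition 7

Let $S_t$ and $\bar S_t$ be the trajectories of $x$ and $\bar u$, and put $D_t=S_t-\bar S_t$. The adjoint and $H_t$ are those of $\bar u$. Put $\omega=\|\Pi\Delta\|_2+\sqrt Q$.

**Step 1: the adjoint identity.** From the definitions,

$$\sum_t\Big[H_t(e_t,S_t)-\sum_e\bar u_t(e)H_t(e,\bar S_t)\Big]=F(x)-F(\bar u)+N\sum_t\langle\lambda_{t+1},D_{t+1}-D_t\rangle .$$

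Since $D_1=0$ and $\lambda_{T+1}=0$, summation by parts turns the last term into $\sum_t\langle\sum_e\bar u_t(e)A_t(e),D_t\rangle$. Expanding $H_t(e_t,\cdot)$ around $\bar S_t$ gives

$$\Big|F(x)-F(\bar u)-\langle\nabla F(\bar u),\Delta\rangle-\sum_t\langle a_t,D_t\rangle\Big|\le C\sum_t\|D_t\|^2 . \tag{2}$$

**Step 2: block sums.** Every cell lies inside a block and $\Pi$ is self-adjoint. Hence

$$\sum_{t\in B_i}(a_t,b_t)=\sum_{t\in B_i}\sum_e(\Pi\Delta)_t(e)\Gamma_t(e)+X'_i .$$

By Cauchy–Schwarz,

$$\sum_i\Big\|\sum_{t\in B_i}(a_t,b_t)\Big\|\le C\sqrt N\,\omega,\qquad \sum_t\|X_t\|\le N^{3/2}\omega . \tag{3}$$

**Step 3: the cache deviation.** We have $D_{t+1}-D_t=(b_t+\epsilon_t)/N$, where $\epsilon_t=f_t(e_t,S_t)-f_t(e_t,\bar S_t)$ satisfies $\|\epsilon_t\|\le C\|D_t\|$. By (3),

$$\|D_t\|\le\frac{C\omega}{\sqrt N}+\frac{\|X_t\|}N+\frac CN\sum_{s<t}\|D_s\| .$$

Applying Grönwall's inequality to the running sum and using (3) again,

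$$\frac1N\sum_t\|D_t\|\le\frac{C\omega}{\sqrt N},\qquad \|D_t\|\le\frac{C\omega}{\sqrt N}+\frac{\|X_t\|}N,\qquad \sum_t\|D_t\|^2\le C\omega^2 . \tag{4}$$

**Step 4: the signed term.** Let $t_i$ be the first step of $B_i$. Then

$$\sum_t\langle a_t,D_t\rangle=I+\sum_i\Big\langle\sum_{t\in B_i}a_t,\,D_{t_i}\Big\rangle+\frac1N\sum_s\Big\langle\sum_{t:\,s\prec t}a_t,\,\epsilon_s\Big\rangle .$$

Since $X_{t_i}=0$, the middle term is at most $C\omega^2$ in absolute value by (3) and (4).

In the last term, the inner sum is a block sum minus its initial part through $s$. Its norm is therefore at most $C\sqrt N\omega+\|X_s\|+C$. By (4) and Cauchy–Schwarz, that term is at most $C(\omega^2+1)$ in absolute value. Combining these bounds with (2) proves the claim. No constant depended on $\eta$. □

### A.3 Proof of Lemma 8

If $T<\tau$, there are boundedly many paths and the claim is immediate. Otherwise, cut the trellis into segments of lengths between $\tau$ and $2\tau$. By mixing, each segment's transfer matrix $M$ has all entries in a fixed compact subinterval of $(0,\infty)$. The rows of the chain's transition matrix across a segment are then within a constant factor of each other. This gives exponential forgetting.

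Consider logarithms of backward messages modulo additive constants, with norm $\max_{z,z'}|v(z)-v(z')|$. Real messages are bounded in this norm. At a real point, the derivative of $v\mapsto\log(Me^v)$ is a stochastic matrix with comparable rows. It contracts the norm by a uniform factor $\theta<1$, also on complex vectors.

By compactness, the map contracts by $(1+\theta)/2$ on a fixed complex neighbourhood and is Lipschitz in $M$ there. A small complex perturbation of $h$ of size $\rho$ thus moves every backward message by at most $C'\rho$. The same holds for forward messages.

An edge marginal is a ratio of bounded sums formed from one segment and its two messages. Its denominator stays away from zero for small $\rho$. Finally, $\Psi$ is a sum of one bounded logarithmic normalizer per segment. □

The same contraction shows that the forward–backward recursion computes these quantities to inverse-polynomial error in time $\tilde O(N)$.

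### A.4 Proof of Proposition 9

Put $\nu=\nu_h$ and $\bar u=m(h)$. Expectations are under $\nu$. With $R(x)=F_y(x)-F_y(\bar u)-\langle h,\Delta\rangle$,

$$e^{F_y(x)}=e^{G(y,h)}\,\nu(x)\,e^{R(x)} . \tag{5}$$

The penalty in $F_y$ contributes exactly $-K\|\Pi\Delta\|_2^2$ to the linearization error. Stationarity gives $|\langle\nabla F_y(\bar u)-h,\Delta\rangle|\le10K$. By Proposition 7,

$$I-2K\|\Pi\Delta\|_2^2-KQ-11K\ \le\ R\ \le\ I+KQ+11K . \tag{6}$$

**Step 1: martingale approximation.** For scalar edge functions with $|g_t|\le\beta$, set

$$\chi_t(z)=\sum_{s>t}\big(\mathbb E[g_s(e_s)\mid z_t=z]-\mathbb Eg_s\big),$$

$$\zeta_t=g_t(e_t)-\mathbb Eg_t+\chi_t(z_t)-\chi_{t-1}(z_{t-1}).$$

Lemma 8 gives $|\chi_t|\le C'\beta$. The $\zeta_t$ are martingale differences bounded by $C'\beta$. Over any interval, their sum differs from the centred sum of the $g_t$ by at most $C'\beta$. One backward pass computes $\chi$.

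Apply this to coordinate $j$ of $\Gamma$ with $\beta=C\sigma_j$, and to coordinate $j$ of $(\mathrm{Id}-\Pi)\Gamma$ with $\beta=C\eta\sigma_j$.

**Step 2: a supermartingale for $I$.** Let $\zeta^a_t$ be the vector of martingale differences belonging to $a_t$, and put $X^b_t=\sum_{s\prec t}b_s$. The sequence $X^b_t/N$ is predictable and has total variation at most $C$. Summation by parts gives

$$\Big|I-\frac1N\sum_t\langle\zeta^a_t,X^b_t\rangle\Big|\le C' . \tag{7}$$

By Hoeffding's lemma, for a suitable constant $C'_1$,

$$Y^{(1)}_t=\exp\Big(\frac2N\sum_{s\le t}\langle\zeta^a_s,X^b_s\rangle-\frac{C'_1}{N^2}\sum_{s\le t}\|X_s\|^2\Big)$$

is a supermartingale starting at one. By (7), $e^{2I-C'_1Q}\le C'Y^{(1)}_T$.

**Step 3: a supermartingale for $Q$.** Let $M_s$ be a martingale starting at zero, with at most $n_0$ increments, each bounded by one. Averaging $e^{\theta M_s-\theta^2s/2}$ over a centred Gaussian $\theta$ of variance $1/n_0$ gives the supermartingale

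$$(1+s/n_0)^{-1/2}\exp\frac{M_s^2}{2(n_0+s)}\ \ge\ 2^{-1/2}\exp\frac{M_s^2}{4n_0} . \tag{8}$$

Coordinates of degree above a suitable $O(\log N)$ contribute at most one to $Q$, and we discard them. By Step 1, the others satisfy

$$|(X_t)_j|\le C'\sigma_j(|M^{t,j}|+1),\qquad |(X'_i)_j|\le C'\eta\sigma_j(|M^{i,j}|+1).$$

Here each $M$ is the final value of a martingale as above, running inside one block.

Give index $(t,j)$ weight $\sigma_j^2/N$ and index $(i,j)$ weight $\sigma_j^2/n$. Normalize these weights to a probability vector $(\varpi_\iota)$. Since $n_0\le\eta N$ and $n\eta\le3$,

$$Q\le O(1)+C'_2\,\eta\sum_\iota\varpi_\iota\frac{(M^\iota)^2}{n_0} .$$

Choose $\eta$ so small that $(2K+C'_1)C'_2\,\eta\le1/4$. This is possible because none of these constants depends on $\eta$.

Let $Y^{(2)}_t$ be the $\varpi$-mixture of the supermartingales (8), each held constant outside its own interval. It starts at one. Jensen's inequality gives $e^{(2K+C'_1)Q}\le O(1)Y^{(2)}_T$.

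**Step 4: the value of $Z_y$.** Put $Y_t=\frac12(Y^{(1)}_t+Y^{(2)}_t)$. By (6) and the arithmetic–geometric mean inequality, on every path,

$$e^R\le O(1)\big(e^{2I-C'_1Q}+e^{(2K+C'_1)Q}\big)\le O(1)\,Y_T . \tag{9}$$

Hence $\mathbb Ee^R=O(1)$.

For the reverse bound, $\mathbb EI=O(1)$ by (7), and $\mathbb EQ=O(1)$ by Step 3. By exponential forgetting, an edge count over a cell of $s$ steps has variance at most $C's$. Thus $\mathbb E\|\Pi\Delta\|_2^2\le C'r$. Now (6) and Jensen's inequality give $\mathbb Ee^R\ge e^{-O(1)}$. Summing (5) yields $Z_y\asymp e^{G(y,h)}$.

**Step 5: the draft.** Draw each edge with probability proportional to $\nu(e_t\mid z_{t-1})\,Y_t(e_1,\dots,e_t)$. Since $Y$ is a supermartingale, the normalizer is at most $Y_{t-1}$. The product telescopes, so $x$ is drawn with probability at least $\nu(x)Y_T(x)$.

To obtain rational transitions, compute each legal edge's probability to additive error $1/N$, multiply by $N$, round up and add one. Normalizing these integers loses at most a factor $1+3|\mathcal E|/N$ per step. The resulting law satisfies $\nu(x)Y_T(x)\le O(1)q_y(x)$. Together with (5) and (9), this is the claimed envelope.

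For each coordinate $j$, the terms $(t,j)$ still running in the current block share one value. Finished terms are kept in one accumulator, and terms not yet started equal one. Updating $Y$ in floating point therefore costs $(\log N)^{O(1)}$ per step. □

### A.5 Proof of Proposition 10

**Step 1: an analytic family of stationary fields.** By Lemmas 6 and 8, the map

$$\Xi(h)=(\mathrm{Id}-\Pi)\nabla F(m(h))$$

is holomorphic on a $\rho$-neighbourhood of the real fields with $\|h\|_\infty\le\Lambda$. Here $\rho\le1$ does not depend on $\eta$, and $\|\Xi\|_\infty\le C\eta$. Take $\eta$ so small that $C\eta\le\rho/4$. By Cauchy's estimate, $\Xi$ is $\frac12$-Lipschitz on the $\rho/2$-neighbourhood.

Let $\mathcal B=[-(\Lambda-2),\Lambda-2]^r$, viewed in the range of $\Pi$. For complex $\xi$ within $\rho/4$ of $\mathcal B$, the map $h\mapsto\xi+\Xi(h)$ contracts the ball of radius $\rho/4$ about $\xi$ into itself. Its unique fixed point $h(\xi)$ is holomorphic, as a uniform limit of the iterates. With $\bar u=m(h(\xi))$, put

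$$y(\xi)=\Pi\bar u+\frac{\xi-\Pi\nabla F(\bar u)}{2K},\qquad G(\xi)=G(y(\xi),h(\xi)).$$

Then $h(\xi)=\nabla F_{y(\xi)}(\bar u)$. The functions $y(\xi)$ and $G(\xi)/N$ are holomorphic and bounded on a fixed neighbourhood of $\mathcal B$.

Every $y\in[0,1]^r$ is attained. Indeed, $h\mapsto\nabla F_y(m(h))$ maps the real cube of radius $\Lambda-2$ into itself, so it has a fixed point by Brouwer's theorem. For $\xi=\Pi h\in\mathcal B$, this point satisfies $h=\xi+\Xi(h)$. Hence $h=h(\xi)$ and $y=y(\xi)$.

**Step 2: a short description of $Z_y$.** Tensor Chebyshev interpolation converges geometrically for functions that are bounded and holomorphic near a box. It yields polynomials $\hat y$ and $\hat G$ within $1/N$ of $y(\cdot)$ and $G(\cdot)/\ln2$ on $\mathcal B$. They have degree $O(\log N)$ and rational coefficients of polylogarithmic length. There are $O(\log^rN)$ interpolation nodes, and each needs $O(\log N)$ iterations from Step 1. The total time is $\tilde O(N)$.

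For $y\in[0,1]^r$, define

$$g(y)=\max\{\hat G(\xi):\ \xi\in\mathcal B,\ \|\hat y(\xi)-y\|_\infty\le1/N\} .$$

The set is nonempty by Step 1. On bounded sets, $\log Z_y$ is $O(N)$-Lipschitz in $y$. Proposition 9 therefore gives

$$g(y)=\log_2Z_y+O(1),\qquad |g(y)-g(y')|=O(1)\ \text{ if }\|y-y'\|_\infty\le1/N . \tag{10}$$

Set $W(y)=2^{\lfloor g(y)\rfloor}$.

We use the following result of Collins (1975). For a fixed total number of variables, quantifier elimination over the reals takes time polynomial in the size of the formula, its degrees and its coefficient lengths. The same holds for isolating the endpoints of a one-dimensional definable set.

Thus the graph of $g$ has a description of polylogarithmic size. Given $y\in\mathcal Y$, bisection locates a feasible $\xi$ to any inverse-polynomial accuracy. Since $\|y(\xi)-y\|_\infty\le2/N$, a sufficiently accurate rational approximation of $h(\xi)$ is $y$-stationary.

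**Step 3: summing out one coordinate.** Put $g_r=g$ and $J=\lceil\log_2N\rceil$. For $i=r,\dots,1$ and $v\in[0,1]^{i-1}$, define

$$g_{i-1}(v)=\max_{0\le j\le J}\Big\{-j+\sup_{0\le a\le1-2^{-j}}\ \inf_{a\le s\le a+2^{-j}}g_i(v,s)\Big\} .$$

Each $g_i$ inherits the second bound of (10) and has a description of polylogarithmic size. With $s$ ranging over $\{0,1/N,\dots,1\}$, we claim

$$\sum_s2^{g_i(v,s)}\ge\Omega(N)\,2^{g_{i-1}(v)},\qquad \sum_s2^{\max\{g_i(v,s),\,g_{i-1}(v)\}}\le\tilde O(N)\,2^{g_{i-1}(v)} . \tag{11}$$

For the first inequality, take a nearly optimal interval, of length $2^{-j}$. At least $N2^{-j}$ grid points lie within $1/N$ of it. Each has $g_i(v,s)\ge g_{i-1}(v)+j-O(1)$.

For the second, consider the set $\{s\in[0,1]:g_i(v,s)\ge g_{i-1}(v)+l\}$ for an integer $l\ge0$. It is a union of polylogarithmically many intervals. By the definition of $g_{i-1}$, each has length at most $2^{1-\min(l,J)}$. By the inherited bound of (10), the set is empty once $l>J+O(1)$. It therefore contains $\tilde O(N)\,2^{-l}$ grid points. Summing over the $O(\log N)$ nonempty levels proves (11).

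**Step 4: the proposal.** Draw the coordinates in order, giving $y_i=s$ the weight

$$2^{\max\{\lfloor g_i(y_{<i},s)\rfloor,\ \lfloor g_{i-1}(y_{<i})\rfloor\}} .$$

This is a step function of $s$ with polylogarithmically many computable pieces. It can therefore be summed and sampled exactly. Call the resulting law $\pi$.

The second inequality of (11) telescopes to

$$\pi(y)\ge\frac{2^{g(y)-g_0}}{N^r(\log N)^{O(1)}} .$$

The first gives $\sum_yW(y)\ge\Omega(N^r)\,2^{g_0}$. Take $\hat W=N^r2^{\lfloor g_0\rfloor}J^{c_1}$ for a sufficiently large integer constant $c_1$. □

### A.6 Proof of Corollary 4

**(a)** Classify accepted strings of length $T$ by the transitions that change strongly connected component, together with their times. The times spent in at most $k$ cyclic components have a fixed sum, so there are $O(T^{k-1})$ classes. After deleting unused vertices, each nonempty class is a trellis of bounded width.

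Each such trellis is $\tau$-mixing for a constant $\tau$. Consider two vertices $\tau$ layers apart. If a prescribed transition lies between them, they are joined through it. Otherwise they lie in one component and are reached from the same entry vertex. Their cyclic classes are then compatible with a path of length $\tau$. Such a path exists once $\tau$ exceeds a constant of the automaton.

Preprocess every class. In each trial, choose a class with probability proportional to its $\hat Z$, and run one trial of Algorithm 1 on it. By (1), the output has law $\mu^\star$. The bounds on success probability hold in every class, so they hold for the mixture. Allowing all lengths up to $T$ multiplies the number of classes by $O(T)$.

**(b)** A trial succeeds with probability $Z/\sum\hat Z\ge(\log N)^{-O(1)}$, and the denominator is known. Apply a Chernoff bound to independent trials. Appending a prefix to the prompt preserves $T\le\kappa P$ and the hypotheses on the constraint, so the same procedure estimates $\Phi$. □

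### A.7 Proof of Proposition 5

**(a)** The logits are bounded, so every token has probability at least some $c>0$. Hence $Z\le(1-c)^T$. For a small $\delta>0$ and large $T$, each of the $2^{\lfloor\delta T\rfloor}$ legal prefixes $v$ of length $\lfloor\delta T\rfloor$ has $p(v)\ge c^{\delta T}\ge10Z$.

Change the rows at and below $v$ so that they are supported on $\{+,-\}$. The new conditional law gives mass at least $10/11$ to the extensions of $v$. On that model, the sampler returns a string outside them with probability at most $1/3+1/11<1/2$.

Runs that read no row at or below $v$ are identical under the two models. On the original model, with probability at least $1/2$, the sampler therefore reads such a row or returns an extension of $v$. Summing over $v$ gives at least $2^{\lfloor\delta T\rfloor-1}-1$ expected rows.

**(b)** Give $+$ and $-$ the values $\pm1$ and every other token the value $0$. Fill the prompt with a token of value $0$. One uniform attention head computes the mean value $s_t$ of the tokens before $x_t$. Give $+$ and $-$ logit zero, and let the other tokens share total unnormalized weight $e^{50(1-s_t^2)}$.

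The masked law is uniform on $\mathcal L$. By Hoeffding's inequality, it gives probability $1-e^{-\Omega(T)}$ to the set $\{\max_t|s_t|\le1/10\}$. The $p$-mass of this set is at most $2^Te^{-50T+T/2}$.

The all-plus string has $\sum_ts_t^2\ge T/20$ for large $T$, so its $p$-mass is at least $3^{-T}e^{-50T+5T/2}$. The set therefore has $\mu^\star$-mass at most $(6/e^2)^T=e^{-\Omega(T)}$. □
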